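\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{A Critical Confounder Lifetime for Causal Bounds on Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

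\begin{abstract}
We consider dynamic treatment regimes when each unmeasured factor may act on $k$ consecutive stages. For $k=1$, \citet{AF2026} give sharp bounds on the value of a regime. We show that, as $k$ grows, the sharp bounds undergo a transition at a critical lifetime $k^*$ that depends only on the observed state transition matrix $K$. For $k\geq k^*$ they are exactly the no-assumption bounds, for every regime and every horizon. For $k<k^*$ their width is at most a constant times the per-stage probability of departing from the regime, uniformly in the horizon. The threshold is governed by $\ell=\sum_z\{1-\max_sK(s,z)\}$. It equals two exactly when $\ell\geq1$. Otherwise it is at least $1+1/\ell$, and it is of that order when no state contributes more than a third of $\ell$. It is finite for every ergodic chain with at least three states. For two states with serial dependence it is infinite, and the worst-case width instead grows exponentially with $k$.
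\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime $d=(d_0,\ldots,d_{T-1})$ assigns treatment $d_t(S_t)$ in state $S_t$. Its value is
\[
V^d=\E[Y^d].
\]
With unmeasured confounding, the observational law usually confines $V^d$ only to an interval. If nothing is assumed about the confounding, the endpoints are the \emph{natural bounds} of \citet{Robins1989} and \citet{Manski1990}. For an outcome in $[0,1]$, their width is the probability that a unit departs from $d$ at least once. They therefore become uninformative over long horizons, even when departures are rare.

\citet{AF2026} obtain sharp bounds that can be much narrower, by assuming that each unmeasured factor acts during a single stage. Their model has no parameter for the strength of confounding. It does contain one number, the lifetime of a confounder, which is set to one. This paper asks what happens when the lifetime is two, or any fixed $k$, while the observational law stays the same.

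One might expect the bounds to widen gradually and to reach the natural bounds only when $k$ is comparable to $T$. Instead there is a threshold $k^*$ that does not depend on the horizon, the regime, or the treatment propensities. From $k^*$ on, the lifetime restriction does not improve the natural bounds at all. Below $k^*$, the bounds have width $O(\eps)$ at every horizon, where $\eps$ is the per-stage probability of departing from the regime. The threshold is often as low as it can be. With $n$ states, $k^*=2$ whenever no observed transition probability exceeds $1-1/n$.

The reason is that short-lived confounders can pass a message along. Suppose that the confounders alive at each time always rule out some state, which we call a vacancy. A unit whose treatment is overridden can be sent to the vacancy. The next stage recognizes it there and sends it to the next vacancy. The record of one intervention then outlives every confounder that was present when it occurred. We prove that, for small $\eps$, this is the only way for the bounds to become wide, and we show how the lifetime it requires depends on the observed chain.

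\paragraph{Related work.}
The two ends of the scale are known. Sharpness at lifetime one is the main theorem of \citet{AF2026}. Sharpness of the natural bounds under unrestricted confounding is elementary; see \citet[Section~4.3]{Honavar2026}. In offline reinforcement learning, \citet{BrunsSmith2021} shows that persistent confounding gives much wider sensitivity bounds than independent confounding. \citet{Kausik2024} construct a confounder with memory for which fitted-Q evaluation has an error of the order of the horizon. These results compare no memory with unrestricted memory, and do not determine how long confounders must last for a given observational law.

\citet{BrunsSmithZhou2023} treat higher-order confounders by adding lags to the state. They also deduce the post-intervention Markov property from the observed one under faithfulness. Like \citet{AF2026}, we do not assume faithfulness; see Remark~\ref{rem:two}.

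Chains of bidirected edges are a classical obstruction to point identification, and the proofs pass information along the chain \citep{ShpitserPearl2006}. \citet{Jahn2025} study such obstructions in time series with bounded lags. Those results depend on the graph alone. Here the graph is fixed by $k$, and the size of the identified set depends on the numerical values in the transition matrix.

The sum of the column maxima of a stochastic matrix is the max-Doeblin coefficient of \citet{MakurSingh2024}. \citet[Theorem~1(i)]{DoolittleChitambar2021} show that a channel with $n$ outputs can be simulated with $n-1$ messages and shared randomness exactly when this sum is at most $n-1$. Their result is the one-step fact behind Theorem~\ref{thm:location}(a). Our multi-step constructions are related to random-map representations of Markov chains \citep{GrimmettHolmes2025} and to avoidance couplings \citep{Angel2013}, but they need maps that are dependent over time. The compactness argument in Appendix~\ref{app:main} is the cardinality reduction of \citet{Rosset2018}.

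\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:vacancy} defines the critical lifetime and bounds it. Section~\ref{sec:bounds} gives the threshold theorem, rates below the threshold, and the consequence for regime selection. Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conclusion} concludes. The two longer proofs are in the appendices.

\section{Causal Model}\label{sec:model}

\subsection{Variables and Confounder Lifetime}

Fix a horizon $T\geq1$, a state space $\cS$ with $2\leq n<\infty$ elements, and a finite treatment space $\cA$ with at least two elements. The outcome is $Y=y(S_T)$, scaled so that $\min y=0$ and $\max y=1$.

\begin{definition}[Lifetime]\label{def:lifetime}
Let $k\geq1$. Given independent latent variables $U_{-1},U_0,\ldots,U_{T-1}$, write
\begin{equation}\label{eq:window}
W_t=\bigl(U_i:\ \max(-1,\,t-k+1)\leq i\leq t-1\bigr)
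\end{equation}
for those carried into stage $t$. A structural causal model (SCM) has \emph{lifetime $k$} if its equations are
\begin{equation}\label{eq:scm}
S_0=f_0^S(U_{-1}),\qquad
A_t=f_t^A(S_t,W_t,U_t),\qquad
S_{t+1}=f_{t+1}^S(S_t,A_t,W_t,U_t),
\end{equation}
for $t=0,\ldots,T-1$. The latent spaces and the measurable functions $f$ are arbitrary.
\end{definition}

\noindent Thus $U_t$ acts at stages $t,\ldots,t+k-1$. Private noise is absorbed into $U_t$. For $k=1$, this is the model of \citet{AF2026} with confounding permitted at every stage and every state a permitted successor. For $k>T$, the variable $U_{-1}$ enters every equation and the confounding is unrestricted.

Intervening by a regime $d$ replaces the treatment equations by $A_t=d_t(S_t)$. We write $V_M^d$ for the resulting mean outcome in the SCM $M$. Let $\cF_t=\sigma(U_i:i<t)$. Two facts will be used repeatedly: $W_{t+1}$ is a function of $(W_t,U_t)$, and $W_{t+k-1}$ is independent of $\cF_t$.

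\begin{assumption}[Observational law]\label{ass:law}
The observational law has the form
\[
P(s_0,a_0,\ldots,s_T)=P(s_0)\prod_{t=0}^{T-1}p_t(a_t,s_{t+1}\mid s_t),
\qquad \sum_a p_t(a,z\mid s)=K(s,z),
\]
where $K$ is an irreducible aperiodic stochastic matrix.
\end{assumption}

\noindent This is a standing assumption. Every such law is generated by an SCM of lifetime one, so the data contain no evidence of persistence. We call a Markov chain with transition matrix $K$ a \emph{$K$-chain}.

\subsection{Sharp Bounds and Natural Bounds}

Let $\cM_k(P)$ be the class of SCMs with lifetime $k$ and observational law $P$. These classes increase with $k$. The sharp bounds are
\[
\underline\theta_k^d=\inf_{M\in\cM_k(P)}V_M^d,\qquad
\bar\theta_k^d=\sup_{M\in\cM_k(P)}V_M^d .
\]
Let $I_d$ be the indicator that $A_t=d_t(S_t)$ for all $t$. When $I_d=1$, the observed and intervened trajectories coincide. Hence, for every $k$,
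\begin{equation}\label{eq:natural}
\E^P[YI_d]\ \leq\ \underline\theta_k^d\ \leq\ \bar\theta_k^d\ \leq\ \E^P[YI_d]+P(I_d=0).
\end{equation}
The outer terms are the natural bounds.

\begin{definition}[Worst-case width]
Let $0<\eps\leq1$. The regime $d$ has \emph{departure rate at most $\eps$} if $\sum_{a\neq d_t(s)}\sum_zp_t(a,z\mid s)\leq\eps$ for all $t$ and $s$. Let $\omega_k(K,\eps)$ be the supremum of $\bar\theta_k^d-\underline\theta_k^d$ over all $T$, $P$, $y$ and $d$ with transition matrix $K$ and departure rate at most $\eps$.
\end{definition}

\section{Vacancies and the Critical Lifetime}\label{sec:vacancy}

This section concerns the state process alone. Treatments return in Section~\ref{sec:bounds}.

\subsection{Definition and Location of the Threshold}

\begin{definition}[Critical lifetime]\label{def:vacancy}
A \emph{$k$-system} of length $L$ consists of independent variables $U_{-1},\ldots,U_{L-1}$ and $\cS$-valued variables
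\[
Z_0=g_{-1}(U_{-1}),\qquad Z_{t+1}=g_t(Z_t,W_t,U_t),\qquad F_{t+1}=\phi_{t+1}(W_{t+1}),
\]
for $0\leq t<L$, with $W_t$ as in \eqref{eq:window}. A \emph{hit} is a time $t\geq1$ with $Z_t=F_t$. The system is a \emph{vacancy system} if $Z$ is a stationary $K$-chain and there is almost surely no hit. The \emph{critical lifetime} $k^*=k^*(K)$ is the least $k$ for which vacancy systems of all lengths exist, with $k^*=\infty$ if there is no such $k$.
\end{definition}

\noindent A $k$-system is also a $(k+1)$-system, so vacancy systems exist for all $k\geq k^*$. Define
\[
\ell_z=1-\max_sK(s,z),\qquad \ell=\ell(K)=\sum_z\ell_z,\qquad \ell_{\max}=\max_z\ell_z .
\]
We call $\ell$ the \emph{turnover}. If each column of $K$ is largest on the diagonal, it is the sum of the probabilities of leaving the states. It is positive because $K$ is not a permutation matrix.

\begin{theorem}[Location of the threshold]\label{thm:location}
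\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $k^*\geq2$, with equality if and only if $\ell\geq1$.
\item If $k\geq k^*$, then $\ell(K^{k-1})\geq1$. In particular, $k^*\geq1+1/\ell$.
\item If $\ell>2\ell_{\max}$, then $k^*\leq2\lceil1/(\ell-2\ell_{\max})\rceil$.
\item $k^*=\infty$ if and only if $n=2$ and the two rows of $K$ differ.
\end{enumerate}
\end{theorem}

\noindent If $\ell_{\max}\leq\ell/3$, then $1+1/\ell\leq k^*\leq2\lceil3/\ell\rceil$. If a small turnover is spread over many states, parts (b) and (c) determine $k^*$ to within a factor close to two.

\subsection{Constructing Vacancies from Random Maps}

A sequence $\psi=(\psi_1,\ldots,\psi_m)$ of maps $\cS\to\cS$ is \emph{merging} if at least one of them is not a bijection. Their composition then omits a state. A \emph{flow} of length $m$ is a law on such sequences under which, for every $s$, the path $s,\psi_1(s),\psi_2(\psi_1(s)),\ldots$ is a $K$-chain. The maps need not be independent.

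\begin{lemma}\label{lem:blocks}
If some flow of length $m$ is almost surely merging, then $k^*\leq2m$.
\end{lemma}

\begin{proof}
Take $k=2m$, and let $U_{-1}=Z_0$ have the stationary law. Let $U_{jm}$, $j\geq0$, be independent draws from the flow, and apply the maps in $U_{jm}$ at stages $jm,\ldots,jm+m-1$. The other $U_i$ are constant. Then $Z$ is a stationary $K$-chain.

For $1\leq t<m$, the vector $W_t$ contains $U_{-1}$ and $U_0$ and so determines $Z_t$. Let $F_t$ be another state. For $t\geq m$, put $j=\lfloor t/m\rfloor$. Since $(j-1)m\geq t-2m+1$, the maps applied at stages $(j-1)m,\ldots,t-1$ are determined by $W_t$. They include a whole block, so their composition omits a state. Let $F_t$ be such a state.
\end{proof}

\noindent Suppose now that $\ell<1$. Two columns $z\neq z'$ cannot attain their maxima in the same row, since that would give $\ell_z+\ell_{z'}\geq1$. Hence there is a permutation $\sigma$ with
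\begin{equation}\label{eq:sigma}
K(s,\sigma s)=1-\ell_{\sigma s}\qquad\text{for all }s.
\end{equation}
For $s\neq z$, let $\psi_{s,z}$ be the map that sends $s$ to $\sigma z$ and agrees with $\sigma$ elsewhere. It is not a bijection. Writing $[\,\cdot\,]$ for a point mass,
\begin{equation}\label{eq:rho0}
\rho_0=(1-\ell)[\sigma]+\sum_{s\neq z}K(s,\sigma z)\,[\psi_{s,z}]
\end{equation}
is a flow of length one. Call a flow \emph{simple} if every sequence it charges is either merging or equal to $\bsig=(\sigma,\ldots,\sigma)$. Independent repetitions of $\rho_0$ are simple, but they always leave some mass on $\bsig$. The next lemma removes that mass exactly.

\begin{lemma}\label{lem:amplify}
Let $\rho,\rho'$ be simple flows of length $j$, with $r=\rho(\bsig)>r'=\rho'(\bsig)$. Then $k^*\leq2j\lceil r/(r-r')\rceil$.
\end{lemma}

\begin{proof}
Put $q=\lceil r/(r-r')\rceil$ and $c=r^q/\{q(r-r')\}$, so that $c\leq r^{q-1}$. On sequences made of $q$ blocks of length $j$, define
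\[
\mu=\rho^{\otimes q}+c\sum_{i=1}^q[\bsig]^{\otimes(i-1)}\otimes(\rho'-\rho)\otimes[\bsig]^{\otimes(q-i)} .
\]
Its total mass is one. The sequence with all blocks equal to $\bsig$ has mass $r^q-cq(r-r')=0$. A sequence with exactly one other block $\psi$ has mass $(r^{q-1}-c)\rho(\psi)+c\rho'(\psi)\geq0$. All remaining sequences keep their $\rho^{\otimes q}$-mass. Thus $\mu$ is a probability law carried by merging sequences.

The event that the path from $s$ equals a specified path is a product of $q$ events of the same kind, one for each block. Each factor has the same probability under $\rho$ and $\rho'$. Therefore $\mu$ and $\rho^{\otimes q}$ agree on this event, and $\mu$ is a flow. Apply Lemma~\ref{lem:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
For $k=1$, $F_1$ is constant and $Z_1$ has full support. Hence $k^*\geq2$.

\emph{(b)} Put $m=k-1$. In a vacancy system, $F_m$ is independent of $Z_0$, and the events $\{F_m=z\}$ and $\{Z_m=z\}$ are almost surely disjoint. Conditioning on $Z_0=s$ gives $\Pp(F_m=z)\leq1-K^m(s,z)$. Minimizing over $s$ and summing over $z$ gives $\ell(K^m)\geq1$.

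The bound $k^*\geq1+1/\ell$ is already known if $\ell\geq1$. If $\ell<1$, then \eqref{eq:sigma} and a union bound give $K^m(s,\sigma^ms)\geq1-\sum_{i=1}^m\ell_{\sigma^is}$. Summing over $s$ shows that $\ell(K^m)\leq m\ell$, so $m\geq1/\ell$.

\emph{(a)} Necessity follows from (b). If $\ell\geq1$, choose a probability vector $\nu$ with $\nu(z)\leq\ell_z$. For each $s$, the laws $\nu$ and $K(s,\cdot)$ have a coupling with no mass on the diagonal. Indeed, Hall's condition for such a coupling is automatic for sets of two or more states, and for $\{z\}$ it reads $\nu(z)\leq1-K(s,z)$. Draw $F\sim\nu$, and then draw each $\psi(s)$ from the corresponding coupling given $F$. Take $U_t=(F_{t+1},\psi_t)$ to be independent copies of $(F,\psi)$, and put $Z_{t+1}=\psi_t(Z_t)$. With a stationary start, this is a vacancy system for $k=2$.

\emph{(c)} By (a), we may assume $\ell<1$. Order the states. Define a random map $\psi^\uparrow$ as follows: independently for each $s$, send $s$ to $\sigma z$ with probability $K(s,\sigma z)/\ell_{\max}$ for each $z>s$, and to $\sigma s$ otherwise. Define $\psi^\downarrow$ in the same way with $z<s$. A bijection of a finite ordered set that never decreases, or never increases, its argument is the identity. So each of these maps is either $\sigma$ or not a bijection.

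Let $\rho$ use $\psi^\uparrow$ and $\psi^\downarrow$ with probability $\ell_{\max}$ each, and $\sigma$ otherwise. This is a simple flow of length one with $\rho(\sigma)\geq1-2\ell_{\max}$. Apply Lemma~\ref{lem:amplify} with $\rho'=\rho_0$, for which $r-r'\geq\ell-2\ell_{\max}$.

\emph{(d)} For $\cS=\{0,1\}$, put $\lambda=K(0,0)-K(1,0)$. Then $\ell(K^m)=1-|\lambda|^m$. So $k^*=2$ if $\lambda=0$, by (a), and $k^*=\infty$ otherwise, by (b).

It remains to treat $n\geq3$ and $\ell<1$. Call the path $t\mapsto\sigma^tx$ \emph{lane $x$}. For $x\neq x'$, the move $x\to x'$ is \emph{available at step $t$} if $K(\sigma^{t-1}x,\sigma^tx')>0$. It is carried out by the map $\psi_{\sigma^{t-1}x,\sigma^{t-1}x'}$, and availability is periodic in $t$. Some power of $K$ is positive, so the directed graph of moves that are available at some step is strongly connected. As $n\geq3$, it contains a path $x_1\to x_2\to x_3$ on three distinct lanes.

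Choose steps $i<j$ at which $x_2\to x_3$ and $x_1\to x_2$, respectively, are available. Let $\psi^1$, $\psi^2$ and $\psi^{12}$ be the sequences of length $j$ that make the first move, the second move, and both moves, and use $\sigma$ at all other steps. Among these sequences and $\bsig$, the path from $x_2$ depends only on whether the first move is made. The path from $x_1$ depends only on whether the second is made, and the other paths depend on neither. The simple flow $\rho=\rho_0^{\otimes j}$ charges both $\psi^{12}$ and $\bsig$. Hence, for small $\eta>0$,
\[
\rho'=\rho+\eta\bigl([\psi^1]+[\psi^2]-[\psi^{12}]-[\bsig]\bigr)
\]
is a simple flow with $\rho'(\bsig)<\rho(\bsig)$. Lemma~\ref{lem:amplify} gives $k^*<\infty$.
\end{proof}

\section{Causal Bounds Above and Below the Critical Lifetime}\label{sec:bounds}

\subsection{Regime Evaluation: The Threshold Theorem}

\begin{theorem}[Threshold]\label{thm:main}
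\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $k\geq k^*(K)$, then for every $T$, $P$, $y$ and $d$,
\[
\{V_M^d:M\in\cM_k(P)\}=\bigl[\E^P[YI_d],\ \E^P[YI_d]+P(I_d=0)\bigr].
\]
Consequently $\omega_k(K,\eps)=1$ for every $\eps$.
\item If $k<k^*(K)$, there is a constant $C$, depending only on $K$ and $k$, such that
\[
\bigl|V_M^d-\E^P[Y]\bigr|\leq C\eps
\]
for every $T$, $P$, $y$, every $M\in\cM_k(P)$, and every $d$ with departure rate at most $\eps$. Consequently $\omega_k(K,\eps)\leq2C\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:main}. For (a), one inclusion is \eqref{eq:natural}. For the other, take a vacancy system of length $T$, and let $\pi$ be the stationary law of $K$. Reweight the law of $U_{-1}$ by the factor $P(s_0)/\pi(s_0)$ on $\{Z_0=s_0\}$. The latent variables remain independent and there is still no hit. The process $Z$ is now a $K$-chain with initial law $P(s_0)$.

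Adjoin to each $U_t$, $t\geq0$, an independent uniform variable $\xi_t$. Choose functions $b_t$ such that $b_t(s,z,\xi_t)$ has law $p_t(\cdot,z\mid s)/K(s,z)$ on $\cA$ whenever $K(s,z)>0$. Adjoin to $U_{T-1}$ an independent state $Z^\dagger$ with any chosen law. Put $F'_t=F_t$ for $t<T$ and $F'_T=Z^\dagger$. Define $S_0=Z_0$ and
\begin{align*}
f_t^A(s,W_t,U_t)&=b_t\bigl(s,g_t(s,W_t,U_t),\xi_t\bigr),\\
f_{t+1}^S(s,a,W_t,U_t)&=
\begin{cases}
F'_{t+1}&\text{if }a\neq f_t^A(s,W_t,U_t),\text{ or if }t\geq1\text{ and }s=F_t,\\
g_t(s,W_t,U_t)&\text{otherwise.}
\end{cases}
\end{align*}
Both $F_t$ and $F'_{t+1}$ are functions of $(W_t,U_t)$, so this SCM has lifetime $k$.

Without intervention, the first case almost surely never occurs, by induction on $t$. Thus $S=Z$, and the choice of $b_t$ gives the observational law $P$. Under $d$, the trajectory agrees with the observed one until the first stage $t$ with $A_t\neq d_t(S_t)$. From there it visits $F'_{t+1},\ldots,F'_T$. Hence
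\[
V_M^d=\E^P[YI_d]+P(I_d=0)\,\E[y(Z^\dagger)],
\]
and $\E[y(Z^\dagger)]$ can be any number in $[0,1]$. Finally, if departures occur independently with probability $\eps$ at each stage, then $P(I_d=0)=1-(1-\eps)^T$, which tends to one.
\end{proof}

\begin{remark}[One additional arrow]\label{rem:two}
When $\ell\geq1$, the construction adds only the arrows $U_{t-1}\to S_{t+1}$ to the contemporaneous model. They are never used without intervention, so even recording the $U_t$ would not reveal them. The same proof applies to time-dependent matrices $K_t$, ergodic or not, provided $\ell(K_t)\geq1$ at each stage.

The construction relies on configurations of probability zero, but it is stable. If each equation is replaced by a uniform draw with probability $\eta$, all mechanisms become strictly positive. The observational and interventional laws then move by at most $(2T+1)\eta$ in total variation.
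\end{remark}

\subsection{Rates Below the Threshold}

The constant in Theorem~\ref{thm:main}(b) comes from a compactness argument. It can be bounded whenever Theorem~\ref{thm:location}(b) certifies that $k<k^*$.

\begin{theorem}[Subcritical width]\label{thm:rate}
Suppose that all entries of $K$ are at least $\alpha>0$, that $k\geq2$, and that $\delta=1-\ell(K^{k-1})>0$. Then
\[
\omega_k(K,\eps)\leq C_\alpha\,k\,\frac{\eps}{\delta}\log\frac2\delta ,
\]
where $C_\alpha$ depends only on $\alpha$. If $k=2$ or $n=2$, then also
\[
\omega_k(K,\eps)\geq\frac16\min\Bigl\{1,\frac\eps\delta\Bigr\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\noindent At lifetime two, the worst-case width is therefore of order $\min\{1,\eps/(1-\ell)\}$ as $\ell$ increases to one, up to a logarithmic factor. The theorem also describes the case in which the threshold is infinite.

\begin{corollary}[Two states]\label{cor:two}
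Let $K$ be a positive $2\times2$ stochastic matrix with second eigenvalue $\lambda\neq0$. There is a constant $C_K$ such that, for all $k\geq2$,
\[
\tfrac16\min\bigl\{1,\eps|\lambda|^{1-k}\bigr\}\ \leq\ \omega_k(K,\eps)\ \leq\ C_K\,k^2\,\eps|\lambda|^{1-k}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $\delta=|\lambda|^{k-1}$.
\end{proof}

\noindent The exponential rate is $\log(1/|\lambda|)$. A chain that forgets its past quickly is thus more sensitive to the lifetime assumption than one that forgets slowly.

\subsection{Regime Selection Above the Threshold}

\begin{corollary}[Maximin regime]\label{cor:maximin}
Let $k\geq k^*$. Put $J_T=y$ and
\[
J_t(s)=\max_{a\in\cA}\sum_zp_t(a,z\mid s)\,J_{t+1}(z).
\]
Any regime that selects a maximizing action at each $(t,s)$ maximizes $\underline\theta_k^d$, and the maximum is $\sum_sP(S_0=s)J_0(s)$.
\end{corollary}

\begin{proof}
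By Theorem~\ref{thm:main}(a), $\underline\theta_k^d=\E^P[YI_d]$. This is computed by the same recursion with $a=d_t(s)$. All coefficients are nonnegative, so backward induction gives the claim.
\end{proof}

\noindent At lifetime one, the recursion of \citet{AF2026} has the additional term $P(A_t\neq a\mid S_t=s)\min_zJ_{t+1}(z)$ inside the maximum. There, a unit that would have been treated differently is charged with the worst next state. From the critical lifetime on, it is charged with the worst final outcome.

\section{Numerical Examples}\label{sec:examples}

\subsection{A Biomarker Study over a Longer Horizon}

We take the baseline law, the outcome $y(s)=1-s/2$, and the first-stage tables from the three-state example of \citet[Section~5.2]{AF2026}. We repeat those tables at every stage, and allow every stage to be confounded. The regime gives standard treatment in state $0$ and intensive treatment in states $1$ and $2$. The baseline law is $(0.2,0.5,0.3)$, and
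\[
K=\begin{pmatrix}0.450&0.360&0.190\\0.575&0.340&0.085\\0.140&0.330&0.530\end{pmatrix},
\quad
\bigl(p_t(d_t(s),z\mid s)\bigr)=\begin{pmatrix}0.330&0.180&0.090\\0.350&0.280&0.070\\0.135&0.315&0.450\end{pmatrix}.
\]
Here $\ell=0.425+0.640+0.470=1.535$, so $k^*=2$. Table~\ref{tab:bounds} compares the sharp bounds at lifetime one, computed by their recursion, with those at any longer lifetime. The first interval stabilizes. The second tends to $[0,1]$.

\begin{table}[ht]
\centering
\caption{Sharp bounds on the regime value, rounded to three decimals.}
\label{tab:bounds}
\begin{tabular}{ccc}
\toprule
$T$ & Lifetime $k=1$ & Any lifetime $k\geq2$\\
\midrule
1 & $[0.417,\,0.677]$ & $[0.417,\,0.677]$\\
2 & $[0.382,\,0.732]$ & $[0.306,\,0.778]$\\
5 & $[0.375,\,0.758]$ & $[0.109,\,0.923]$\\
10 & $[0.375,\,0.760]$ & $[0.019,\,0.986]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Slowly Changing States}

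Suppose the chain leaves its state with probability $\vartheta\leq1-1/n$ and then moves to a uniformly chosen other state. Then $\ell=n\vartheta$ and $\ell_{\max}=\vartheta$. With three states, two-stage confounders give the natural bounds for $\vartheta\geq1/3$, and bounds of width $O(\eps)$ for $\vartheta<1/3$. With ten states and $\vartheta=0.01$, Theorem~\ref{thm:location} gives $11\leq k^*\leq26$. In that case a limit of ten stages on the lifetime gives width $O(\eps)$ at all horizons, while a limit of twenty-six stages gives no improvement on the natural bounds.

\section{Conclusion}\label{sec:conclusion}

For regimes that are rarely departed from, a limit on the lifetime of confounders is informative at long horizons exactly when it lies below a threshold set by the observed chain. The turnover $\ell$ gives a simple check. If $\ell\geq1$, all the improvement over the natural bounds rests on the lifetime being exactly one. If $\ell$ is small, bounds of width $O(\eps)$ survive for every lifetime below $1+1/\ell$.

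Several questions remain. For $n\geq3$ and $\ell<1$ we have bounded $k^*$ but have not found a formula for it. For $1<k<k^*$ we have bounded the width but have not computed the endpoints, and the bound is useful only for small $\eps$. We have also allowed every state to follow every other. Structural restrictions on successors may prevent a unit from following the vacancies, and so may restore information above the threshold.

\appendix

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:main}

The idea is that below the threshold the observed process must soon visit both the worst and the best state for the current confounders. This forces their values together.

Fix $M\in\cM_k(P)$ and a regime $d$ with departure rate at most $\eps$. Put $m=k-1$. Let $V_t(s,w)$ be the expected outcome when the structural equations are run under $d$ from $S_t=s$ and $W_t=w$. It is defined for all $(s,w)$, including pairs that never occur in the data. We have $V_T(s,w)=y(s)$ and
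\begin{equation}\label{eq:bellman}
V_t(s,W_t)=\E\bigl[V_{t+1}\bigl(f_{t+1}^S(s,d_t(s),W_t,U_t),W_{t+1}\bigr)\bigm|\cF_t\bigr].
\end{equation}
Define
\[
\underline v_t=\min_sV_t(s,W_t),\quad \bar v_t=\max_sV_t(s,W_t),\quad
\underline c_t=\E\underline v_t,\quad \bar c_t=\E\bar v_t,\quad \Delta_t=\bar c_t-\underline c_t,
\]
with $\underline c_t=0$ and $\bar c_t=1$ for $t\geq T$. Let $F_t^-$ and $F_t^+$ be the first minimizing and maximizing states in a fixed order. Both are functions of $W_t$.

By \eqref{eq:bellman}, $\underline v_t$ is a supermartingale and $\bar v_t$ is a submartingale. Hence the intervals $[\underline c_t,\bar c_t]$ increase with $t$. Since $W_{t+m}$ is independent of $\cF_t$, it also follows that
\begin{equation}\label{eq:range}
\underline c_{t+m}\leq\underline v_t\leq\bar v_t\leq\bar c_{t+m}\qquad\text{almost surely.}
\end{equation}
Let $X_t=V_t(S_t,W_t)$ along the \emph{observed} trajectory, so that $\E X_0=V_M^d$ and $X_T=Y$. With $s=S_t$, the next state in \eqref{eq:bellman} equals $S_{t+1}$ unless $A_t\neq d_t(S_t)$. That event has probability at most $\eps$, so \eqref{eq:range} gives
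\begin{equation}\label{eq:drift}
\E\bigl|\E[X_{t+1}\mid\cF_t]-X_t\bigr|\leq\eps\,\Delta_{t+k}.
\end{equation}

\begin{lemma}[Contraction suffices]\label{lem:contraction}
Let $D\geq k$ be an integer. Suppose that either $D\eps>1/8$, or $\Delta_t\leq\frac34\Delta_{t+D}$ for all $0\leq t\leq T-D$. Then $|V_M^d-\E^P[Y]|\leq8D\eps$.
\end{lemma}

\begin{proof}
The first case is trivial. In the second, $\Delta_{T-i}\leq(3/4)^{\lfloor i/D\rfloor}$ for $0\leq i\leq T$. Summing \eqref{eq:drift} gives $|V_M^d-\E^P[Y]|\leq\eps\sum_{t<T}\Delta_{t+k}\leq\eps(k+4D)$.
\end{proof}

\begin{lemma}[Restarting]\label{lem:restart}
Consider a $k$-system and an event $E\in\cF_t$ of positive probability. Conditionally on $E$, the variables $(Z_{t+i})_{i\geq0}$ and $(F_{t+i})_{i\geq1}$ form a $k$-system.
\end{lemma}

\begin{proof}
Take $U'_{-1}=(U_{-1},\ldots,U_{t-1})$ and $U'_i=U_{t+i}$ for $i\geq0$. These are independent given $E$. If $W_{t+i}$ contains an index below $t$, then $i-k+1\leq-1$, so $W'_i$ contains $U'_{-1}$. Thus $W_{t+i}$ is always a function of $W'_i$.
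\end{proof}

\begin{lemma}[Hits are likely]\label{lem:hit}
If $k<k^*(K)$, there is an integer $N=N(K,k)$ with the following property. In every $k$-system of length $N$ in which $Z$ is a $K$-chain, with any initial law, the probability of no hit is at most $1/4$.
\end{lemma}

\begin{proof}
Choose $L$ such that no vacancy system of length $L$ exists. Let $\Pi$ be the law of the stationary $K$-chain on $\cS^{L+1}$.

We first show that the laws of $(Z_0,\ldots,Z_L,F_1,\ldots,F_L)$ in $k$-systems form a compact set. Such a law is the average of the laws obtained by fixing the value of one $U_i$. In finite dimension an average lies in the convex hull of the points averaged. By Carath\'eodory's theorem, $U_i$ can therefore be replaced by a variable with at most $n^{2L+1}$ values. Do this for each $i$ in turn. There are then finitely many choices of the functions $g_t,\phi_t$, and each choice gives a continuous image of a product of simplices. Compactness follows. Hence there is $\eta>0$ such that every $k$-system of length $L$ satisfies
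\begin{equation}\label{eq:gap}
\|\cL(Z_0,\ldots,Z_L)-\Pi\|_2+\Pp(\text{some hit})\geq\eta ,
\end{equation}
where $\cL$ denotes the law.

Now take a system of length $N=H^2L$ in which $Z$ is a $K$-chain. Let $E_j\in\cF_{jL}$ be the event of no hit up to time $jL$, and suppose $\Pp(E_{H^2})>1/4$. These events decrease, so some $0\leq i<H$ satisfies $\Pp(E_{iH})-\Pp(E_{(i+1)H})\leq1/H$. Put $E=E_{(i+1)H}$. For $iH\leq j<(i+1)H$ and $x\in\cS^{L+1}$, put
\[
Z^{(j)}=(Z_{jL},\ldots,Z_{(j+1)L}),\qquad \zeta_j^x=\ind\{Z^{(j)}=x\}-\Pi(x).
\]
Geometric convergence of $K^t$ gives $|\E[\zeta_j^x\zeta_{j'}^x]|\leq C_0\varrho^{|j-j'|}$, where $C_0$ and $\varrho<1$ depend only on $K$ and $L$. The Gram matrix of $(\zeta_j^x)_j$ thus has norm at most $C_1=2C_0/(1-\varrho)$, which implies $\sum_j(\E[\zeta_j^x\ind_E])^2\leq C_1$. Summing over $x$ and dividing by $\Pp(E)^2$ gives
\[
\sum_j\|\cL(Z^{(j)}\mid E)-\Pi\|_2^2\leq C_2:=16n^{L+1}C_1 .
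\]
Choose $j$ whose term is at most $C_2/H$. We have $E\subseteq E_{j+1}\subseteq E_j$ and $\Pp(E^c\mid E_j)\leq4/H$. Given $E_j$, a hit in $(jL,(j+1)L]$ therefore has probability at most $4/H$, and the law of $Z^{(j)}$ is within $8/H$ of $\cL(Z^{(j)}\mid E)$. Lemma~\ref{lem:restart} and \eqref{eq:gap} yield $\eta\leq\sqrt{C_2/H}+12/H$. This is false for $H$ large in terms of $K$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $N$ from Lemma~\ref{lem:hit} and put $D=N+m$. Assume $D\eps\leq1/8$ and fix $0\leq t\leq T-D$. Substituting the treatment equation into the state equation shows that $(S,F^-)$ is a $k$-system in which $S$ is a $K$-chain. By Lemma~\ref{lem:restart}, the same holds from time $t$ on.

Let $\tau$ be the first time in $(t,t+N]$ at which $S$ and $F^-$ agree, and let $\tau=t+N$ if there is none. Then $X_\tau=\underline v_\tau$ with probability at least $3/4$. By \eqref{eq:range} and optional stopping,
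\[
\E X_\tau\leq\E\underline v_\tau+\tfrac14\Delta_{t+D}\leq\underline c_t+\tfrac14\Delta_{t+D}.
\]
By \eqref{eq:drift}, $|\E X_\tau-\E X_t|\leq N\eps\Delta_{t+D}\leq\frac18\Delta_{t+D}$. Thus $\E X_t\leq\underline c_t+\frac38\Delta_{t+D}$. The same argument with $F^+$ gives $\E X_t\geq\bar c_t-\frac38\Delta_{t+D}$. Subtracting, $\Delta_t\leq\frac34\Delta_{t+D}$. Lemma~\ref{lem:contraction} proves the theorem with $C=8D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}[Upper bound]
Keep the notation of Appendix~\ref{app:main}. Let $N\geq12$ and $D=(N+1)m$, and assume $D\eps\leq1/8$. Suppose that $\Delta_t>\frac34\Delta_{t+D}$ for some $0\leq t\leq T-D$. We show that
\begin{equation}\label{eq:goal}
(N-1)\delta\leq C'_\alpha\log N .
\end{equation}
This fails for $N=\lceil C''_\alpha\delta^{-1}\log(2/\delta)\rceil$ with $C''_\alpha$ large. Lemma~\ref{lem:contraction} then gives the upper bound.

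For the rest of this proof, the index $j$ stands for time $t+jm$. So $(S_j)$ is a $K^m$-chain and $W_j$ is independent of $\cF_{j-1}$. Rescale all values affinely so that $\underline c_{N+1}=0$ and $\bar c_{N+1}=1$. By \eqref{eq:range}, $X_0,\ldots,X_N\in[0,1]$. By \eqref{eq:drift} and our supposition,
\[
\E\bigl|\E[X_j\mid\cF_{j-1}]-X_{j-1}\bigr|\leq m\eps\quad(1\leq j\leq N),
\qquad \underline c_0+(1-\bar c_0)<\tfrac14 .
\]

\medskip\noindent\emph{Step 1: a state that is rarely hit.}
Put $B_0=0$. For $1\leq j\leq N$, let $B_j=1$ if $X_j\geq2/3$, let $B_j=0$ if $X_j\leq1/3$, and let $B_j=B_{j-1}$ otherwise. Let $R$ count the switches, that is, the $j$ with $B_j\neq B_{j-1}$. The difference $|X_j-B_{j-1}|-|X_j-B_j|$ is at least $1/3$ at a switch and is zero otherwise. Given $B_{j-1}$, the quantity $|X_j-B_{j-1}|$ is affine in $X_j$, so $\E|X_j-B_{j-1}|\leq\E|X_{j-1}-B_{j-1}|+m\eps$. Telescoping gives $\E R\leq3(1+Nm\eps)\leq6$.

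Let $G_j=F_j^-$ if $B_{j-1}=1$, and $G_j=F_j^+$ otherwise. If $S_j=G_j$, there is a switch at $j$ unless $\underline v_j>1/3$ or $\bar v_j<2/3$. Since $\underline v_j\geq\underline c_{j+1}$ and $\underline c_{j+1}<1/4$, Markov's inequality gives $\Pp(\underline v_j>1/3)\leq12(\underline c_j-\underline c_{j+1})$. Likewise $\Pp(\bar v_j<2/3)\leq12(\bar c_{j+1}-\bar c_j)$. These bounds sum to at most $3$. Hence
\begin{equation}\label{eq:fewhits}
\sum_{j=1}^N\Pp(S_j=G_j)\leq9 .
\end{equation}

\medskip\noindent\emph{Step 2: avoiding $G_j$ biases the chain.}
Fix $2\leq j\leq N$. For each $z$, choose $s_z$ maximizing $K^m(\cdot,z)$. Put $q_z=K^m(s_z,z)$ and $\chi_z=\ind\{S_{j-1}=s_z\}/\Pp(S_{j-1}=s_z)$. The denominator is at least $\alpha$. Define the following functions of $B_{j-1}$:
\begin{align*}
\beta_z&=\E[\chi_z\mid B_{j-1}]-1, &
\gamma_z&=\E[\chi_z(\ind\{S_j=z\}-q_z)\mid B_{j-1}],\\
x_z&=\Pp(G_j=z\mid B_{j-1})+q_z-1, &
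h_z&=\E[\chi_z\ind\{S_j=G_j=z\}\mid B_{j-1}].
\end{align*}
Then $\sum_zx_z=\delta$, $|x_z|\leq1$, $\beta_z\geq-1$ and $\E\gamma_z=0$. Given $B_{j-1}$, the state $G_j$ is independent of $S_{j-1}$. The inequality $\ind\{S_j=G_j=z\}\geq\ind\{S_j=z\}+\ind\{G_j=z\}-1$ therefore gives $h_z\geq(1+\beta_z)x_z+\gamma_z$. We claim that
\[
x_z+\gamma_z\leq2h_z+\beta_z^2+|\beta_z\gamma_z| .
\]
For $\beta_z\leq1$, this follows on multiplying the previous inequality by $1-\beta_z\in[0,2]$. For $\beta_z>1$, it follows from $x_z\leq1$ and $h_z\geq0$. Taking expectations and summing over $z$,
\begin{equation}\label{eq:onestep}
\delta\leq\frac2\alpha\,\Pp(S_j=G_j)+\sum_z\E\bigl[2\beta_z^2+\gamma_z^2\bigr].
\end{equation}

\medskip\noindent\emph{Step 3: the total bias is small.}
The vector $\mathbf B=(B_0,\ldots,B_N)$ is determined by $N$ switch indicators whose means sum to at most $6$. By subadditivity and concavity, its entropy is at most $6\log(eN/6)\leq6\log N$. Define the total variation distances
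\[
\eta_j=\bigl\|\cL(S_j\mid\mathbf B,S_0,\ldots,S_{j-1})-K^m(S_{j-1},\cdot)\bigr\|_{\mathrm{TV}},
\qquad
\kappa_j=\bigl\|\cL(S_j\mid\mathbf B)-\cL(S_j)\bigr\|_{\mathrm{TV}} .
\]
Pinsker's inequality and the chain rule for mutual information give
\[
2\sum_{j=1}^N\E\eta_j^2\leq I(\mathbf B;S_1,\ldots,S_N\mid S_0)\leq6\log N .
\]
The matrix $K^m$ multiplies total variation distances by at most $1-\alpha$. So $\kappa_j\leq(1-\alpha)\kappa_{j-1}+\E[\eta_j\mid\mathbf B]$. Taking $L^2$ norms and applying Young's convolution inequality,
\[
\sum_{j=0}^N\E\kappa_j^2\leq\alpha^{-2}(1+3\log N).
\]
In Step~2 we have $|\beta_z|\leq\alpha^{-1}\E[\kappa_{j-1}\mid B_{j-1}]$ and $|\gamma_z|\leq\alpha^{-1}\E[\eta_j\mid B_{j-1}]$. Sum \eqref{eq:onestep} over $j=2,\ldots,N$, and use Jensen's inequality, \eqref{eq:fewhits} and $n\leq1/\alpha$. This gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Lower bound]
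If $k=2$ or $n=2$, then $\ell<1$ and $\delta=(1-\ell)^m$, where $m=k-1$. Put $N=\lceil1/(2\delta)\rceil$ and $T=N+m$. Label two treatments $0$ and $1$, and let $d_t\equiv0$. Take any initial law. Let $U_t=(\psi_t,A_t^\circ)$, where $\psi_t$ has the law \eqref{eq:rho0} and $A_t^\circ$ is an independent Bernoulli$(\eps)$ variable. The treatment equation is $A_t=A_t^\circ$.

Call a time $t\geq m$ \emph{open} if $(\psi_{t-m},\ldots,\psi_{t-1})$ is merging. This has probability $1-\delta$. At an open time, let $F_t$ be a state omitted by the composition of these maps. Call a pair $(s,a)$ \emph{flagged} at stage $t$ if $a\neq A_t^\circ$, or if $t$ is open and $s=F_t$. The state equation sends a flagged pair to $F_{t+1}$ if $t+1<T$ and $t+1$ is open, and to a fixed state $z^\dagger$ if $t+1=T$. In every other case it sends $(s,a)$ to $\psi_t(s)$.

This SCM has lifetime $k$. The observed trajectory is never flagged. Its law therefore has transition matrix $K$ and departure rate $\eps$, and does not depend on $z^\dagger$.

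The times $m+1,\ldots,T-1$ are all open with probability at least $1-(N-1)\delta\geq1/2$. Independently, $A_t^\circ=1$ for some $m\leq t<T$ with probability
\[
1-(1-\eps)^N\geq1-e^{-\eps/(2\delta)}\geq\tfrac13\min\{1,\eps/\delta\}.
\]
If both events occur, the trajectory under $d$ is flagged at stage $T-1$. The two models with $y(z^\dagger)=0$ and $y(z^\dagger)=1$ have values that differ by the probability of that last flag, which is at least $\frac16\min\{1,\eps/\delta\}$.
\end{proof}

\end{document}
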